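# Rounds versus Quartets in Active Learning of Two-Source Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network with two sources and $N$ receivers can be learned from the routing tree of one source by querying 2-by-2 components, or quartets. Sattari, Kurant, Anandkumar, Markopoulou and Rabbat do this with $N-1$ quartets, chosen one after another. We ask how many quartets are needed when the probes must be sent in $r$ parallel rounds, and we answer up to an absolute constant for every $r$. In the worst case, one round takes $\binom N2$ quartets, two rounds take $\Theta(N\log N/\log\log N)$, and three rounds take $\Theta(N\log^*N)$. Each further round moves one step down the inverse Ackermann hierarchy. The algorithms are deterministic, and the same orders of growth hold for randomized algorithms that know the trees of both sources. We also show that a deterministic algorithm limited to $N-1$ quartets may need $(N-1)/3$ rounds. In contrast, with $(1+\varepsilon)N$ quartets the optimal number of rounds is the inverse Ackermann function $\alpha(N)$, up to an additive term that depends only on $\varepsilon$.

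## I. Introduction

Network tomography infers the internal structure of a network from probes exchanged between hosts at its edge. A measurement campaign costs both bandwidth and time. Time matters because routes change, and measurements can be merged only if they describe the same routes.

In this paper, we study the merging problem of Sattari et al. [1]. The routing tree from a source $S_1$ to $N$ receivers is known, and we must find the links on which the paths from a second source $S_2$ join it. A query reveals the quartet formed by the two sources and two chosen receivers. The Receiver Elimination Algorithm (REA) of [1] uses $N-1$ queries, and no algorithm can use fewer than $\lceil N/2\rceil$.

REA waits for each answer before selecting the next quartet. At the other extreme, all $\binom N2$ quartets can be probed at once. We ask what lies in between: *how many quartets are needed if the queries must be issued in $r$ rounds?* The answer involves the functions $\lambda_1(N)=\lceil\log N\rceil$, $\lambda_2(N)=\log^*N,\dots$ of the inverse Ackermann hierarchy.

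| Rounds | Worst tree with $N$ receivers | Perfect binary tree |
|---|---|---|
| $1$ | $\binom N2$ | $\frac12N\log N$ |
| $2$ | $\Theta(N\log N/\log\log N)$ | $\Theta(N\log^*N)$ |
| $r\ge3$ | $\Theta(N\lambda_{r-1}(N))$ | $\Theta(N\lambda_r(N))$ |

The implied constants do not depend on $r$. Our contributions are the following.

1) We prove the lower bounds in the table (Theorem IV.1). Up to constants, they hold for randomized algorithms with error probability $1/3$. In particular, no fixed number of rounds achieves a linear number of quartets.

2) We design the Checkpoint Search Algorithm (CSA), which, together with a two-round variant, matches these bounds (Theorem V.3).

3) We show that a little extra bandwidth removes almost all the waiting. A deterministic algorithm with REA's budget of $N-1$ quartets needs at least $(N-1)/3$ rounds on some trees (Theorem IV.6). With $(1+\varepsilon)N$ quartets, the optimal number of rounds is $\alpha(N)\pm O_\varepsilon(1)$ (Theorem VI.2).

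Section II reviews earlier work, and Section III sets up the problem. Section IV proves the lower bounds. Section V presents CSA, and Section VI combines it with receiver elimination. Section VII discusses extensions, and Section VIII concludes.

## II. Related Work

**Merging topologies.** Rabbat, Coates and Nowak [2] reduced multiple-source tomography to 2-by-2 components. Their merging procedure uses all quartets. Sattari, Fragouli and Markopoulou [3] locate each joining point in a number of steps bounded by the height of the tree. The closest work is [1], from which we take the model and the idea of bottom-up elimination. Ettehad, Duffield and Berkolaiko [4] study how to merge inferred subgraphs consistently. We know of no earlier study of the tradeoff between quartets and rounds.

**Queries in few rounds.** Tradeoffs of this kind go back to Valiant's work on parallel comparisons [5]. Goyal and Saks [6] show that computing OR with $O(N)$ noisy queries needs $\Omega(\log^*N)$ rounds. Afshar et al. [7] reconstruct unknown trees in few rounds. Black, Mazumdar and Saha [8] determine, for each fixed number of rounds, the deterministic cost of learning a partition from pair queries. Chakrabarty, Dudeja and Saulpic [9] show that randomization helps for that problem. Joining points also partition the receivers, but the known tree constrains the partition. The rates here are different, and randomization does not change them.

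**Techniques.** Inverse Ackermann tradeoffs are known for range queries [10], [11], bounded-depth superconcentrators [12], and online verification of minimum spanning trees [13]. We borrow two standard devices from that literature: recursion over rapidly growing scales, and passing to a range of scales that the algorithm has neglected. Growing thresholds also appear in unbounded search [14]. Our grouping of nodes by subtree size is a version of the heavy-path decomposition [15]. Lemma IV.5 is a direct product argument in the spirit of Drucker's martingale method [16]. We prove all the statements of these kinds that we use.

## III. Problem Statement

**Topology to be inferred.** We adopt the routing assumptions of [1], [2]. Each source has one path to each receiver. Two paths from the same source do not meet again after branching, and two paths to the same receiver do not separate after joining.

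Let $T$ be the logical tree of $S_1$. Its leaves are the receivers. Its other nodes are branching points, each with at least two children, and the link leaving $S_1$ enters its root. We write $N_v$ for the number of receivers in the subtree of $v$.

For a receiver $x$, let $t(x)$ be the node whose incoming link carries the joining point of $x$. The *segment* of $x$ is the set of nodes on the path from $x$ up to $t(x)$, including both ends. We say that $x$ *reaches* these nodes. Two paths from $S_2$ through a common node coincide up to that node, so

$$\text{if $x$ and $y$ reach a common node, then } t(x)=t(y). \tag{1}$$

A *configuration* is a map $t$ that sends each receiver to itself or to an ancestor and satisfies (1). Every configuration occurs, since we can connect $S_2$ to each distinct joining point by a separate link. The *trivial* configuration has $t(x)=x$ for all $x$.

**Quartets and tests.** The quartet $(x,y)$ is *at* the lowest common ancestor $v$ of $x$ and $y$. Its four types in [1] correspond to $v$ being reached by both receivers, by $x$ only, by $y$ only, or by neither.

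A *test* $(x,v)$ asks whether $x$ reaches its proper ancestor $v$. Each quartet thus consists of two tests. Conversely, one quartet performs any given test: pair $x$ with a receiver below another child of $v$.

*Example 1.* The *tall tree* has receivers $1,\dots,N$ and branching points $v_2,\dots,v_N$. The children of $v_2$ are $1$ and $2$. For $j\ge3$, the children of $v_j$ are $v_{j-1}$ and $j$. For $i<j$, the quartet $(i,j)$ consists of the tests $(i,v_j)$ and $(j,v_j)$. ∎

**Problem statement.** An $r$-round algorithm knows $T$ and submits at most $r$ batches of quartets, each chosen after the answers to the earlier batches. It then outputs $t$.

Let $Q_r(T)$ be the least worst-case number of quartets used by a correct deterministic $r$-round algorithm. Let $\widetilde Q_r(T)\le Q_r(T)$ be the least worst-case expected number for randomized algorithms that are correct with probability at least $2/3$ on every configuration. Our goal is to determine the maxima $Q_r(N)$ and $\widetilde Q_r(N)$ over trees with $N$ receivers.

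**Notation.** Logarithms have base 2 unless indicated, and $f^{(k)}$ is the $k$-fold iterate of $f$. Define

$$A_1(k)=2^k,\qquad A_{j+1}(k)=A_j^{(k)}(1),$$

$$\lambda_j(N)=\min\{k: A_j(k)\ge N\},\qquad \alpha(N)=\min\{j\ge1:\lambda_j(N)\le3\}.$$

By induction, each $A_j$ is increasing and $A_j(k)\ge2^k$. The identity $A_{j+1}(k+1)=A_j(A_{j+1}(k))$ then gives

$$A_j(k+1)\ge2^{A_j(k)}\quad(j\ge2),\qquad A_{j+1}(k)\ge A_j(k+1)\quad(k\ge3). \tag{2}$$

## IV. Lower Bounds

**Theorem IV.1.** *The following hold for $N\ge4$, with absolute implied constants.*

1) *$Q_1(N)=\binom N2$ and $\widetilde Q_1(N)=\Omega(N^2)$.*
2) *$\widetilde Q_2(N)=\Omega(N\log N/\log\log N)$.*
3) *$\widetilde Q_r(N)=\Omega(N\lambda_{r-1}(N))$ for all $r\ge3$.*
4) *If $T$ is a perfect binary tree with $N$ receivers, then $\widetilde Q_r(T)=\Omega(N\lambda_r(N))$ for all $r\ge1$.*

We first settle one round exactly. For more rounds, we bound the cost of locating one joining point, and then show that these costs add up over the receivers.

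### A. One Round

**Lemma IV.2.** *For a branching point $v$, let $N_v^*$ be the largest value of $N_u$ over its children $u$. Summing over branching points,*

$$Q_1(T)=\sum_v\max\{\lceil N_v/2\rceil,\;N_v^*\}.$$

*Moreover, $\widetilde Q_1(T)\ge Q_1(T)/6$, and $\widetilde Q_r(T)\ge N/6$ for all $r$ and $N\ge2$.*

*Proof:* Fix a test $(x,v)$ and let $t(y)=y$ for all $y\ne x$. Placing $t(x)$ at $v$, or at the child of $v$ on the path to $x$, gives two configurations that differ on this test only. A deterministic one-round algorithm must therefore perform every test, and doing so suffices.

The quartets at $v$ are the edges of a complete multipartite graph on the receivers below $v$, with one part per child. We need an edge cover of this graph. Its maximum matching has size $\min\{\lfloor N_v/2\rfloor,N_v-N_v^*\}$. A minimum edge cover has $N_v$ minus that many edges, which gives the formula.

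A randomized algorithm run on the two configurations with the same random bits is correct on both with probability at least $1/3$. It must then perform the test that separates them. In one round, the expected number of tests is therefore at least $\frac13\sum_vN_v\ge\frac13Q_1(T)$. With any number of rounds, the argument applies on the trivial configuration to the $N$ tests of a receiver at its parent. Each quartet performs two tests, so both bounds follow. ∎

*Example 2.* On the tall tree the formula gives $\sum_{j=2}^N(j-1)=\binom N2$, so exhaustive probing is optimal for one round. On a perfect binary tree it gives $\frac12N\log N$. ∎

### B. Locating One Joining Point

Fix $H\ge1$ and let $n=2^H$. We use two kinds of *block*.

The *plain block* is the perfect binary tree of height $H$. The *level* of a node is its height, and we set $\ell_h=1$ for all $h$.

The *stretched block* is obtained by replacing each node of level $h$ with a vertical path of

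$$\ell_h=\lceil 2^h/(h+1)^2\rceil$$

nodes, all assigned level $h$. The original subtrees hang from the lowest node of the path. Every other node of the path receives a new *dummy* receiver as a child. There are at most $n\sum_{h\ge1}(h+1)^{-2}<n$ dummies. In both blocks, the $n$ original receivers are the *core* receivers.

Consider the path from a core receiver $x$ to the root of its block. Give each node $u$ of level $h$ the weight

$$w(u)=p_h/\ell_h,\qquad\text{where } p_h=2^{-h}(h+1)^{-2}\ge8^{-h}.$$

A *search strategy* is a deterministic $r$-round procedure that tests only $x$ and finds $t(x)$ wherever it lies on this path. Its *cost* is $W=\sum_uw(u)q(u)$, where $q(u)$ is the number of tests made when $t(x)=u$.

**Lemma IV.3.** *Every search strategy satisfies:*

a) *$W\ge\lambda_r(32^H)/7-3$ in the plain block, if $r\ge2$;*

b) *$W\ge\lambda_{r-1}(32^H)/7-3$ in the stretched block, if $r\ge3$;*

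c) *$W\ge\dfrac{H+1}{2+5\log(H+1)}-1$ in the stretched block, if $r=2$.*

*Proof:* The *band* $[a,b)$ consists of the nodes of the path with levels $a,\dots,b-1$. It is *intact* after round $i$ if all positions of $t(x)$ in it give the same answers in the first $i$ rounds.

If $[a,b)$ is intact, all its positions lead to the same next batch. This batch has at most $W/p_a$ tests, because level $a$ has total weight $p_a$. Any sub-band containing no node tested in that batch remains intact. The whole path is intact at the start, so the first batch has at most $W$ tests.

*Parts a) and b).* Let $d=r$ in a) and $d=r-1$ in b), so that $d\ge2$. Define

$$G_0(a)=8a,\qquad G_{j+1}(a)=G_j^{(16^a)}(a),\qquad k=\lfloor W\rfloor+3.$$

We claim that

$$H<G_{d-1}^{(k)}(k). \tag{3}$$

Otherwise, the path contains $k$ disjoint bands $[a,G_{d-1}(a))$ with $a\ge k$, and one of them is intact after round 1.

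Now suppose that a band $[a,G_{j+1}(a))$ with $a\ge k$ is intact. The next batch has at most $W8^a<16^a$ tests. The band is a union of $16^a$ disjoint bands $[a',G_j(a'))$ with $a'\ge a$, so one of these remains intact. Hence some band $[a,8a)$ with $a\ge k\ge3$ is intact after round $d$.

In a), this contradicts correctness. In b), the last batch has fewer than $16^a$ tests, so it has at most $16^a$ possible outcomes. However, level $8a-1$ alone has at least $2^{8a-1}/(8a)^2>16^a$ nodes. This proves (3).

It remains to compare $G_j$ with $A_j$. Put $\phi(a)=32^a$, and note that $\phi(a)\le A_{j+1}(5a)=A_j^{(5a)}(1)$. We show that

$$\phi(G_j(a))\le A_j^{(2)}(\phi(a))\qquad(j\ge1,\ a\ge3). \tag{4}$$

For $j=1$, we have $G_1(a)=a\,8^{16^a}$, and taking logarithms twice reduces (4) to $\log(5a)+3\cdot16^a\le32^a$. If (4) holds for $j$, then

$$\phi(G_{j+1}(a))\le A_j^{(2\cdot16^a)}(\phi(a))\le A_{j+1}(2\cdot16^a+5a)\le A_{j+1}(\phi(a)),$$

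so it holds for $j+1$. By (3) and (4),

$$32^H<A_{d-1}^{(2k)}(\phi(k))\le A_d(7k).$$

Thus $\lambda_d(32^H)\le7k\le7(W+3)$.

*Part c).* We may assume $W\le H$. Let $z=\lfloor(H+1)/(\lfloor W\rfloor+1)\rfloor\ge1$. Some band $[a,a+z)$ is intact after round 1. The second batch must separate the nodes of its top level, so

$$W\ge p_a(\ell_{a+z-1}-1)\ge\frac{2^{z-1}}{(H+1)^4}-1.$$

Therefore $z\le1+5\log(H+1)$. Since $z+1>(H+1)/(W+1)$, the bound follows. ∎

### C. Locating All Joining Points

In the next two lemmas, algorithms choose individual tests and are charged per test. Fix the kind of block and the number of rounds $r$. Let $\omega>0$ be a lower bound on the cost of every search strategy, and put

$$\gamma=\omega n/6,\qquad \Lambda=\omega n^5.$$

Consider the configurations of a block in which the segments are pairwise disjoint and each dummy reaches only itself. Let $\mu$ be the distribution on them with probabilities proportional to $\prod_xw(t(x))$, where $x$ ranges over the core receivers.

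**Lemma IV.4.** *Under $\mu$, every deterministic $r$-round algorithm for one block satisfies*

$$\mathbb E[\text{number of tests}]+\Lambda\Pr[\text{wrong output}]\ge\gamma.$$

*Proof:* Let $x$ be a core receiver. Given the other segments, $t(x)$ ranges over the nodes of its path that lie below every node of that path used by another segment. Its probabilities are proportional to $w$. The normalizing sum lies between $p_0=1$ and $\sum_hp_h\le2$. In particular, any core receiver reaches level $h$ with probability at most $\sum_{i\ge h}p_i\le2p_h$.

Call $x$ *free* if no other segment meets its path to the root of the block. Exactly $2^{h-1}$ core receivers have their lowest common ancestor with $x$ at level $h$. Hence

$$\Pr[x\text{ is not free}]\le\sum_{h\ge1}2^hp_h=\frac{\pi^2}6-1<\frac23.$$

Fix the other segments so that $x$ is free. This fixes the answers to all tests of other receivers. If the algorithm now finds $t(x)$ in every position, it acts as a search strategy, and it tests $x$ at least $\omega/2$ times in conditional expectation. Otherwise, it errs with conditional probability at least $\frac12\min_uw(u)\ge\frac12n^{-4}$, since $p_h\ge8^{-H}$ and $\ell_h\le2^H$. Averaging gives

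$$\mathbb E[\text{number of tests of }x]+\omega n^4\Pr[\text{wrong output}]\ge\omega/6.$$

Summing over the $n$ core receivers proves the lemma. ∎

This lemma is useful only when the error probability is very small. Taking many blocks removes that restriction.

**Lemma IV.5.** *Draw the configurations of $m$ blocks independently from $\mu$. The probability that a deterministic $r$-round algorithm identifies all of them and makes at most $\gamma m/2$ tests is at most*

$$\frac{16r\Lambda^2}{\gamma^2m}+\exp\Big(-\frac{\gamma m}{4\Lambda}\Big).$$

*Proof:* Let $\mathcal F_i$ be the transcript of the first $i$ rounds. Each test concerns one block. Given $\mathcal F_i$, the blocks are therefore independent, and each has law $\mu$ conditioned on its own answers.

For a block $B$ with this conditional law, let $V_{i,B}$ be the minimum of

$$\mathbb E[\text{number of further tests}]+\Lambda\Pr[\text{wrong output}]$$

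over deterministic $(r-i)$-round algorithms for $B$ alone. Then $0\le V_{i,B}\le\Lambda$, and $V_{0,B}\ge\gamma$ by Lemma IV.4. Also $V_{r,B}=\Lambda e_B$, where $1-e_B$ is the largest probability of a configuration of $B$ given $\mathcal F_r$.

Suppose that the given algorithm makes $q_{i,B}$ tests in $B$ in round $i$. An algorithm for $B$ alone can make the same tests and then continue optimally, so

$$V_{i-1,B}\le q_{i,B}+\mathbb E[V_{i,B}\mid\mathcal F_{i-1}].$$

Put $\xi_{i,B}=V_{i,B}-\mathbb E[V_{i,B}\mid\mathcal F_{i-1}]$. Let $\Xi$ be the sum of all the $\xi_{i,B}$, and let $q$ be the total number of tests. Summing over $i$ and $B$ gives

$$q+\Lambda\sum_Be_B\ge\gamma m+\Xi. \tag{5}$$

The $\xi_{i,B}$ have mean zero and absolute value at most $\Lambda$. They are pairwise uncorrelated, because they are martingale differences across rounds and conditionally independent within a round. Chebyshev's inequality gives

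$$\Pr[\Xi<-\gamma m/4]\le16r\Lambda^2/(\gamma^2m).$$

For a transcript with $\Xi\ge-\gamma m/4$ and $q\le\gamma m/2$, inequality (5) gives $\sum_Be_B\ge\gamma m/(4\Lambda)$. Given such a transcript, the output is correct with probability at most $\prod_B(1-e_B)\le\exp(-\gamma m/(4\Lambda))$. ∎

*Proof of Theorem IV.1:* Lemma IV.2 and Example 2 cover $r=1$. For $r\ge2$, write the claimed bound as $\Omega(NL)$. Here $L$ is either $\log N/\log\log N$ with $r=2$, or $\lambda_d(N)$ with $d\in\{r-1,r\}$ and $d\ge2$.

If $L$ is below a sufficiently large absolute constant, the bound $N/6$ of Lemma IV.2 suffices. Otherwise $N$ is large. Also $r\le\log N$, since $\lambda_d(N)>3$ implies $N>A_d(3)\ge2^{d+2}$ by (2).

Take $H=\lfloor(\log N)/12\rfloor$. For part 4), use the $m=N/n$ plain blocks at the bottom of $T$. For parts 2) and 3), take $m=\lfloor N/(2n)\rfloor$ stretched blocks, add dummies to obtain $N$ receivers, and join everything by any binary tree. In both cases $m\ge n^{11}/2$ and $mn\ge N/4$. Draw the blocks independently from $\mu$, and let the added dummies reach only themselves. All tests outside the blocks are then negative.

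Since $2^{32^H}\ge N$, (2) gives $\lambda_d(32^H)\ge\lambda_d(N)-1$. Lemma IV.3 therefore lets us take $\omega=\Omega(L)$ in every case. As $\Lambda/\gamma=6n^4$, the bound in Lemma IV.5 is $O(r/n^3)$, which is below $1/6$.

Apply Lemma IV.5 to a randomized algorithm for each value of its random bits. With probability at least $2/3-1/6=1/2$, it makes more than $\gamma m/2$ tests, and hence queries more than $\gamma m/4$ quartets. On some configuration, its expected number of quartets is thus at least $\gamma m/8=\Omega(NL)$. ∎

### D. The Budget of REA

The next bound applies when the number of quartets is very close to $N-1$.

**Theorem IV.6.** *For the tall tree $T$,*

$$Q_r(T)\ge N-1+\Big\lfloor\frac{N-1}{3r+1}\Big\rfloor.$$

*In particular, $Q_r(T)\le N-1$ requires $r\ge(N-1)/3$.*

*Proof:* Reserve $\lfloor(N-1)/(3r+1)\rfloor$ disjoint groups of $3r+1$ consecutive branching points. A node is *queried* when a quartet at it is queried. A group is *triggered* in the first round that queries one of its nodes $v_j$ such that $v_{j-1},v_{j-2},v_{j-3}$ belong to the group and were not queried in earlier rounds.

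An adversary starts from the trivial configuration. When a group is triggered, it picks one such $j$ and does the following before answering the round.

- *Case 1: the round has at least two quartets at $v_j$.* It changes nothing.
- *Case 2: the round has one quartet at $v_j$, different from $(j-1,j)$.* It sets $t(j-1)=v_{j-1}$.
- *Case 3: the only quartet at $v_j$ is $(j-1,j)$.* It sets $t(j-2)=v_{j-1}$ and $t(j-3)=v_{j-3}$.

These changes keep the segments disjoint and affect no earlier answer. For the algorithm to be correct, the final configuration must be the only one that fits all answers.

Every node $v_i$ that lies on no segment must be queried, since otherwise $t(i)=v_i$ would also fit. It follows that every group is triggered. Indeed, in an untriggered group the highest queried position rises by at most three per round, so the top node is never queried.

We now show that each group receives more quartets than it has nodes. This is immediate in Case 1.

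In Case 2, the node $v_{j-1}$ must be queried to exclude $t(j-1)=j-1$. The quartet $(j-1,j)$ is needed to exclude $t(j-1)=v_j$, and it is a second quartet at $v_j$.

In Case 3, besides $(j-1,j)$, the algorithm needs:

- a quartet at $v_{j-3}$, to exclude $t(j-3)=j-3$;
- one of $(j-3,j-2)$ and $(j-3,j-1)$, to exclude $t(j-3)=v_{j-1}$;
- the quartet $(j-2,j-1)$, to exclude $t(j-2)=v_{j-2}$;
- the quartet $(j-2,j)$, to exclude $t(j-2)=v_j$.

These are five distinct quartets at the four nodes $v_{j-3},\dots,v_j$. Summing over all $N-1$ branching points proves the bound. ∎

## V. The Checkpoint Search Algorithm

We divide $T$ into zones, find the zone of each joining point, and use one last round to find its exact link. The search is cheap because receivers that pass through many zones fall into few classes, and one receiver can be tested for its whole class. Throughout this section, each test is performed with one quartet.

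### A. Zones and Checkpoints

Fix an integer $\beta\ge2$. The *rank* of a node $v$ is $\lfloor\log_\beta N_v\rfloor$. A *zone* is a maximal connected set of nodes of equal rank. Call two nodes *incomparable* if neither is an ancestor of the other. A zone of rank $h$ contains at most $\beta-1$ pairwise incomparable nodes, because each has at least $\beta^h$ receivers in its subtree and the top of the zone has fewer than $\beta^{h+1}$.

The path from a receiver $x$ to the root visits zones of strictly increasing rank. The nodes at which it enters them are its *checkpoints* $c_0(x)=x,c_1(x),c_2(x),\dots$. Let $g(x)$ be the largest $i$ such that $x$ reaches $c_i(x)$. Then $g(x)\le\log_\beta N$, and $t(x)$ lies in the zone of $c_{g(x)}(x)$.

**Proposition V.1.** *If $g$ is known, one round with at most $(\beta-1)(N-1)$ tests identifies $t$.*

*Proof:* Mark the node $c_{g(x)}(x)$ for every receiver $x$. For each marked node $u$, choose one receiver $x_u$ that marked it. By (1), it suffices to find the values $t(x_u)$.

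Test $x_u$ at the proper ancestors of $u$ within its zone, up to and including the first marked one. If there is no marked one, continue to the top of the zone. If $x_u$ reaches a marked ancestor $u'$, then $t(x_u)=t(x_{u'})$. Otherwise, either a test is negative or the tests exhaust the ancestors in the zone, and $t(x_u)$ is known directly. Processing the marked nodes from the top down determines all values.

If $x_u$ is tested at $v$, then $u$ is in the zone of $v$, strictly below $v$, with no marked node strictly between them. Such nodes $u$ are pairwise incomparable. Each of the at most $N-1$ branching points therefore receives at most $\beta-1$ tests. ∎

### B. Searching the Checkpoints

CSA uses $\beta=2$ and the functions

$$f_j(a)=2A_j(\lceil a/2\rceil).$$

They are nondecreasing, and they satisfy $f_j(a)>a$ and

$$f_j^{(k)}(1)=2A_{j+1}(k)\qquad(k\ge1). \tag{6}$$

---

**Algorithm 1.** CSA finds $g$ in $r$ rounds.

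1. Give every receiver the interval $[0,\lfloor\log N\rfloor+1)$.
2. For $j=r,r-1,\dots,1$, perform one round as follows.
   - Among receivers whose interval $[a,b)$ has $b-a\ge2$, form classes with the same interval and the same node $c_a(x)$.
   - If $j=1$, the *thresholds* of $[a,b)$ are $a+1,\dots,b-1$. If $j\ge2$, they are the numbers $f_{j-1}^{(i)}(a+1)$, $i\ge0$, that are less than $b$.
   - Test one receiver $x$ of each class at $c_\tau(x)$ for each threshold $\tau$. A nonexistent checkpoint counts as a negative answer.
   - Cut $[a,b)$ at its thresholds, and give the whole class the piece containing $g(x)$.
3. Output the single integer in each receiver's interval.

---

*Example 3.* Let $T$ be the perfect binary tree of height 20, and let $r=2$. Each zone is a single node, so $g$ determines $t$. The first round tests every receiver at levels 1, 4 and 8. The second round makes at most 2 tests per node of level 1, at most 3 per node of level 4, and at most 12 per node of level 8. The total is below $4.3N$, whereas one round requires $10N$ quartets. ∎

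### C. Properties of CSA

**Proposition V.2.** *For $N\ge2$, CSA finds $g$ in $r$ rounds with at most $N(\lambda_r(N)+12)$ tests.*

*Proof:* *Correctness.* Suppose that every interval contains the corresponding value $g(x)$. The members of a class all reach the same node $c_a(x)$, so they have the same joining point by (1). They also have the same later checkpoints, and hence the same value of $g$. Each round thus preserves the assumption, and the last round leaves only singletons.

*Number of classes.* For $a\ge1$, the node $c_a(x)$ is the parent of the top of a zone of rank at least $a-1$. The tops of distinct zones of rank $h$ are incomparable, so there are at most $N/2^h$ of them. An interval $[a,b)$ with $a\ge1$ therefore has at most

$$\sum_{h\ge a-1}N/2^h=4N/2^a$$

classes.

*Number of intervals.* The thresholds depend only on the interval and on $j$. The possible intervals thus form successively finer partitions of the initial interval, common to all receivers. Whenever $[a,b)$ is cut, $a+1$ is a threshold, so the piece starting at $a$ is a singleton. Over all rounds, each $a$ is therefore the left end of at most one interval that is cut.

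*First round.* If $r=1$, there are $\lfloor\log N\rfloor\le\lambda_1(N)$ thresholds. If $r\ge2$, then (6) gives $f_{r-1}^{(k)}(1)\ge2N$ for $k=\lambda_r(N)$, so there are at most $k$ thresholds. This round makes at most $N\lambda_r(N)$ tests.

*Later rounds.* An interval $[a,b)$ that is cut when $j<r$ starts at a threshold of the preceding round. Hence $a\ge1$ and $b\le f_j(a)$. Let $k=\lceil a/2\rceil$. If $j=1$, there are at most $2^{k+1}-a-1$ thresholds. If $j\ge2$, then (6) gives

$$f_{j-1}^{(k)}(a+1)\ge2A_j(k)=f_j(a)\ge b,$$

so there are at most $k\le2^{k+1}-a-1$ thresholds. All later rounds together make at most

$$4N\sum_{a\ge1}2^{-a}\big(2^{\lceil a/2\rceil+1}-a-1\big)=4N(6-3)=12N$$

tests. ∎

**Theorem V.3.** *Let $T$ have $N\ge2$ receivers.*

1) *$Q_2(T)\le N\log_\beta N+(\beta-1)N$ for every integer $\beta\ge2$. Hence $Q_2(N)=O(N\log N/\log\log N)$.*
2) *$Q_r(T)\le N(\lambda_{r-1}(N)+13)$ for all $r\ge2$.*
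3) *If $T$ is a perfect binary tree, then $Q_r(T)\le N(\lambda_r(N)+12)$ for all $r\ge1$.*

*Proof:* For 1), test each receiver at all its checkpoints other than $c_0$ in the first round, and apply Proposition V.1. The asymptotic bound follows with $\beta=\lceil\sqrt{\log N}\,\rceil$. For 2), run CSA for $r-1$ rounds and apply Proposition V.1 with $\beta=2$. For 3), each zone is a single node, so CSA alone identifies $t$. ∎

Theorems IV.1 and V.3, with Example 2, establish the table in Section I.

## VI. Combining CSA with Receiver Elimination

By Theorem V.3, $16N$ quartets suffice in $\alpha(N)+1$ rounds. To bring the constant close to 1, we first run bottom-up elimination, as in REA, inside small pieces of the tree.

### A. The Combined Algorithm

**Proposition VI.1.** *For every integer $s$ with $2\le s\le N$, a deterministic algorithm identifies $t$ in at most $\alpha(N)+4s$ rounds with at most*

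$$N-1+\frac Ns\big(50+3\lceil\log s\rceil\big)$$

*quartets.*

*Proof:* We may assume that $T$ is binary. Otherwise, replace each branching point of larger degree by a binary tree of new nodes, and let a receiver reach a new node above it exactly when it reaches the original node. This preserves (1) and every quartet answer, and the new configuration determines the original one.

Repeatedly remove the remaining subtree of a lowest node that has at least $s$ remaining nodes in its subtree. The removed sets, together with any final remainder, partition the $2N-1$ nodes into connected *clusters*. Each cluster has fewer than $2s$ nodes, and there are at most $2N/s+1\le3N/s$ clusters.

*Step 1: elimination within clusters.* Process all clusters in parallel, each from the bottom up. For each node, we determine which receivers of its own cluster reach it. If there are any, we choose one as its *witness*. A receiver is its own witness.

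To process a branching point $v$, query one receiver from the subtree of each child. Use the child's witness if the child is in the same cluster and has one, and use any receiver otherwise. A receiver of the cluster can reach $v$ only by reaching a child of $v$ in the cluster. It then has the same joining point as that child's witness. The answer thus determines which receivers of the cluster reach $v$.

This step takes at most $2s$ rounds and $N-1$ quartets. It determines $t(x)$ for every receiver $x$ that does not reach the top of its cluster. By (1), it remains to find $t$ on the set $X$ of witnesses of cluster tops, and $|X|\le3N/s$. We are done if $X$ is empty.

*Step 2: CSA on the witnesses.* Let $U$ be the union of the paths from $X$ to the root. Divide $U$ into *chains*. A chain starts at a leaf of $U$, or at a node with two children in $U$, and continues upward through the nodes with one child in $U$. The lowest nodes of the chains form a logical tree with receiver set $X$.

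Map each $x\in X$ to the lowest node of the chain containing $t(x)$. This is a configuration on the smaller tree, with the same quartet answers as $t$. By Theorem V.3, we can find it with at most $16|X|$ quartets in $\alpha(N)+1$ rounds. No query is needed if $|X|=1$.

*Step 3: search within chains.* Receivers of $X$ whose segments end in the same chain all reach its lowest node, so they share their joining point. Choose one for each such chain. In one round, test it at every $s$-th node above the lowest node of the chain. The chains are disjoint, so this takes at most $2N/s$ tests. At most $s$ positions remain per chain, and parallel binary searches finish in $\lceil\log s\rceil$ rounds with at most $|X|\lceil\log s\rceil$ tests.

Adding the three steps gives the stated number of quartets. The number of rounds is at most $2s+\alpha(N)+2+\lceil\log s\rceil\le\alpha(N)+4s$. ∎

### B. Comparison to REA

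Let $r_\varepsilon(N)$ be the least $r$ such that $Q_r(N)\le(1+\varepsilon)N$.

**Theorem VI.2.** *For every $\varepsilon>0$, there is a constant $C_\varepsilon$ such that $|r_\varepsilon(N)-\alpha(N)|\le C_\varepsilon$ for all $N\ge4$. The same holds for randomized algorithms.*

*Proof:* Choose $s\ge2$ with $(50+3\lceil\log s\rceil)/s\le\varepsilon$. If $N\ge s$, Proposition VI.1 gives the upper bound. If $N<s$, REA itself takes fewer than $s$ rounds.

Conversely, suppose that $\widetilde Q_r(N)\le(1+\varepsilon)N$. The same inequality holds with $r+2$ rounds, so Theorem IV.1 gives $\lambda_{r+1}(N)\le K$ for an integer $K\ge3$ depending only on $\varepsilon$. By (2),

$$N\le A_{r+1}(K)\le A_{r+K-2}(3).$$

Hence $\alpha(N)\le r+K-2$. ∎

Theorem IV.6 shows that the $N-1$ rounds of REA are within a factor of 3 of the best possible for a deterministic algorithm with its exact budget. Theorem VI.2 shows that any fixed percentage of extra bandwidth reduces the number of rounds to $\alpha(N)$ plus a constant.

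## VII. Extensions

### A. Extension to a Known Second Tree

Single-source methods may also supply the logical tree of $S_2$. This does not change Theorem IV.1, whatever that tree is.

Every configuration used in the proof of that theorem has pairwise disjoint segments. Such a configuration is compatible with any tree for $S_2$: place the branching points of that tree outside $T$, and let its last link toward each receiver $x$ join $T$ on the link entering $t(x)$. The routing assumptions hold because the segments are disjoint. The second tree therefore excludes none of the hard configurations, and both the table in Section I and Theorem VI.2 remain valid.

### B. Extension to Many Rounds

For $2\alpha(N)+16\le r\le N/4$, Theorem IV.6 and Proposition VI.1 with $s=\lfloor r/8\rfloor$ bound the excess over REA:

$$\Omega(N/r)\le Q_r(N)-(N-1)\le O\big((N\log r)/r\big).$$

We have not closed the logarithmic gap in this second-order term.

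## VIII. Conclusion

We determined, up to absolute constants, how many quartets are needed to merge a second source into a known routing tree in any given number of rounds. Neither randomization nor knowledge of the second tree changes these rates. Two rounds already reduce the cost from quadratic to $o(N\log N)$, yet no fixed number of rounds makes it linear. The bandwidth of sequential elimination can be matched to within a factor $1+\varepsilon$ in $\alpha(N)+O_\varepsilon(1)$ rounds, and this is optimal up to the additive term.
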